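\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\lz}{\underline{z}}
\newcommand{\uz}{\overline{z}}
\newcommand{\oF}{\overline{F}}

\title{Feasible Search Behavior under General Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that an agent inspects independent options in an order of her choosing, and that each inspection yields only a signal of the option's value. Sato and Shirakawa (2026) show that, if rewards share a two-point support and the ranges of reservation values overlap, the feasible inspection probabilities form a polytope generated by one welfare-minimizing information structure. We allow arbitrary heterogeneous priors with finite means, subject to a mild nondegeneracy condition. When the ranges overlap, the feasible set is either an explicit polytope, generated by a welfare-minimizing structure with at most three signals per option, or it is not convex. One closed-form inequality implies the first alternative, and is equivalent to it when the best option under no information is unique. When the ranges do not overlap, we determine exactly the markets in which one information structure generates every feasible behavior.

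\medskip
\noindent\textbf{Keywords:} Ordered search, information design, partial identification.
\end{abstract}

%======================================================================
\section{Introduction}

What a searcher expects to learn about an option determines whether she inspects it, and what she does learn determines whether she looks any further. An analyst who does not observe the information structure would therefore like to know which patterns of inspection are possible at all. \citet{SS} answer this question in the ordered search model of \citet{Weitzman}. They show that the feasible vectors of inspection probabilities form a polytope, and that the whole polytope is generated by one information structure, which holds the searcher to her lowest possible payoff.

Their theorem has two hypotheses. All rewards take the same two values, and the ranges of the options' reservation values have a common point. They relax the first hypothesis only when all options have exactly the same mean net of search cost. We ask how far the result reaches without either hypothesis. Each option may have its own search cost and any prior with a finite mean. We keep independence across options, together with a nondegeneracy condition that their model also satisfies.

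Our main result, Theorem \ref{thm:main}, concerns markets with overlapping ranges. First, a welfare-minimizing structure with at most three signals per option generates a polytope $P$, which we describe both by its vertices and by linear inequalities. Second, the set of feasible behaviors either equals $P$ or fails to be convex. Third, it equals $P$ whenever an explicit index $\kappa$ is at most one. If a single option has the highest mean net of cost, as is the case for generic costs, the condition $\kappa\le1$ is also necessary. The condition holds automatically under a common two-point support, so the theorem of \citet{SS} is a special case.

With overlapping ranges, the theorem has three applications. A designer who earns a nonnegative fee for each inspection secures at least the fraction $1/\max\{1,\kappa\}$ of her optimal revenue with our structure, whatever the fees, and this guarantee is sharp. When $\kappa\le1$, an analyst can test whether data are consistent with given primitives by checking $2n$ inequalities, where $n$ is the number of options. Finally, the size of the market matters. If rewards are uniform on $[0,1]$, one option costs $0.1$ to inspect and all others cost $0.135$, then the feasible set is a polytope for $n\le8$ and is not convex for $n\ge9$.

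Section \ref{sec:ext} contains two extensions. Theorem \ref{thm:nooverlap} gives a necessary and sufficient condition for one structure to generate all feasible behaviors when the ranges do not overlap. Proposition \ref{prop:choice} returns to overlapping ranges and shows that one structure cannot also generate all feasible pairs of search and choice behaviors unless means net of costs are equal.

\subsection{Related Literature}

The closest work is \citet{SS}. The question and the model are theirs. So is the idea of equalizing reservation values and using the searcher's indifference to trace out a polytope, and our vertices have the same form as theirs. They obtain the upper bound on search through a sequence of modifications of an optimal information structure, which uses the two-point support. We instead condition on the signals of the options with the highest net mean and bound the rest of the search by an affine function. This argument applies to general priors, and it produces the index $\kappa$.

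More broadly, the paper seeks predictions that are robust to the information structure, in the spirit of \citet{BM}. Information design has been studied in random search by \citet{DH}, and with competing senders in ordered search by \citet{AW} and \citet{Ding}. \citet{Du} consider a seller who provides information before inspection. These papers study optimal or equilibrium disclosure, whereas our object is the set of all inspection probabilities.

Several of our tools come from elsewhere. Inequalities of the form \eqref{eq:upper} below define a polymatroid known from sequential testing and the scheduling of unreliable jobs \citep{Kodialam,Agnetis}, where the continuation probabilities are exogenous. They resemble the inequalities of \citet{Border}, including the reduction to sorted sets, and we optimize over them by the greedy argument of \citet{Edmonds}. Bounding a sender's payoff by a function whose expectation is controlled by the prior is the method of \citet{DM}. Our description of all optimal strategies uses the payoff formula of \citet{KWW}; see also \citet{Armstrong} and \citet{CDK}.

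Section \ref{sec:model} sets up the model, and Section \ref{sec:main} gives the main theorem and its applications. Extensions and concluding remarks follow in Sections \ref{sec:ext} and \ref{sec:conc}. Appendices \ref{app:a}, \ref{app:b} and \ref{app:c} contain the proofs.

%======================================================================
\section{Model}\label{sec:model}

A risk-neutral agent, Pandora, faces a set $N=\{1,\dots,n\}$ of boxes, with $n\ge2$. Box $i$ holds a reward $x_i$ with finite mean $\mu_i$ and quantile function
$Q_i(u)=\inf\{x:\Pr(x_i\le x)\ge u\}$. Priors may have atoms and unbounded supports. Opening box $i$ costs $c_i>0$ and reveals a signal $s_i$. The pairs $(x_i,s_i)$ are independent across boxes. Pandora opens boxes one at a time and finally takes one of the opened boxes. She may adapt to what she has seen, and she may randomize.

Only the posterior mean $y_i=\mE[x_i\mid s_i]$ affects her payoff, and any other content of the signal can be replaced by private randomization. We therefore identify an information structure with the profile $F=(F_1,\dots,F_n)$ of CDFs of posterior means, and call $F$ \emph{feasible} if some signals generate it. A feasible $F_i$ is a mean-preserving contraction of the prior. In terms of quantile functions,
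\begin{equation}\label{eq:mpc}
\int_u^1F_i^{-1}(s)\,ds\le\int_u^1Q_i(s)\,ds\quad\text{for all }u\in[0,1],\text{ with equality at }u=0.
\end{equation}

A \emph{search behavior} $v\in\mR^n$ lists the probabilities with which the boxes are opened. Let $V(F)$ be the set of search behaviors of optimal strategies under $F$. It is convex, since Pandora can mix. The set of \emph{feasible search behaviors} is $V^*=\bigcup_FV(F)$, where $F$ ranges over feasible profiles.

By the \emph{binary model} we mean the setting of \citet{SS}. There every $x_i$ lies in $\{\underline x,\overline x\}$, the high value has probability $\lambda_i\in(0,1)$, and $c_i<\lambda_i(\overline x-\underline x)$.

\subsection{Pandora's Rule}

The \emph{reservation value} of box $i$ under $F_i$ is the unique $z_i$ with $\mE(y_i-z_i)^+=c_i$. A strategy is optimal if and only if it almost surely obeys the following rule of \citet{Weitzman}; see Lemma \ref{lem:rule}.
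\begin{itemize}
\item[$\square$] \textsc{Selection Rule:} Open box $i$ only if $z_i$ is at least every posterior mean observed so far and at least the reservation value of every unopened box.
\item[$\square$] \textsc{Stopping Rule:} Stop only if the best observed posterior mean is at least the reservation value of every unopened box, and take a box that attains this best mean.
\end{itemize}

By Jensen's inequality, $z_i\in[\lz_i,\uz_i]$. Here $\lz_i=\mu_i-c_i$ is the reservation value under no information, and $\uz_i$ is the one under full information. Throughout the paper we impose the nondegeneracy condition
\begin{equation}\label{eq:nondeg}
\Pr(x_i<\lz_i)>0\quad\text{and}\quad\Pr(x_i<\uz_j)>0\qquad\text{for all }i,j.
\end{equation}
The first part is equivalent to $\lz_i<\uz_i$. The second ensures that each box is opened with positive probability under full information. Both hold in the binary model.

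%======================================================================
\section{Feasible Search Behaviors}\label{sec:main}

Let $\lz=\max_i\lz_i$. We call box $i$ a \emph{leader} if $\lz_i=\lz$ and a \emph{follower} otherwise, and we write $L$ and $M$ for the sets of leaders and followers. In this section we keep the overlap assumption of \citet{SS}.

\begin{assumption}\label{as:overlap}
$\uz_i\ge\lz$ for every box $i$.
\end{assumption}

The theorem involves an information structure, a polytope and an index. To define the information structure, let
\[
\phi_i(u,z)=\int_u^1\bigl(Q_i(s)-z\bigr)\,ds,
\]
which is concave in $u$. For $z\in[\lz_i,\uz_i]$, define $q_i(z)\le p_i(z)$ by
\[
[q_i(z),p_i(z)]=\{u\in[0,1]:\phi_i(u,z)\ge c_i\}.
\]
Write $x_i=Q_i(\xi_i)$, where the rank $\xi_i$ is uniform on $(0,1)$ and is randomized at atoms of the prior. Consider the signal that reports whether $\xi_i$ lies below, inside or above $[q_i(z),p_i(z)]$, and let $G_i^z$ be its distribution of posterior means. We set
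\[
q_i=q_i(\lz),\qquad p_i=p_i(\lz),\qquad\oF_i=G_i^{\lz}.
\]
Lemma \ref{lem:signals} shows that $0<p_i<1$, and that $q_i=0$ exactly for the leaders.

The polytope $P$ consists of the vectors $v\in\mR^n$ such that, for every $S\subseteq N$,
\begin{align}
\sum_{i\in S}(1-p_i)v_i&\le1-\prod_{i\in S}p_i,\label{eq:upper}\\
\sum_{i\in S}(1-q_i)v_i&\ge\prod_{i\notin S}q_i.\label{eq:lower}
\end{align}
For a permutation $\pi$ of $N$ and $k\in\{0,\dots,n\}$, define $v^{\pi,k}$ by
\[
v^{\pi,k}_{\pi(i)}=\prod_{j<i}p_{\pi(j)}\quad\text{for }i\le k,\qquad
v^{\pi,k}_{\pi(i)}=\prod_{j<i}q_{\pi(j)}\quad\text{for }i>k.
\]

The index depends on the rewards at the ranks $p_i$. Give the boxes the weights
\[
w_i=\frac1{Q_i(p_i)-\lz}\quad\text{for }i\in L,\qquad
w_i=\frac1{Q_i(p_i+)-\lz}\quad\text{for }i\in M,
\]
where $Q_i(p_i+)$ is the right limit and $1/0=\infty$. All weights are positive, and those of the leaders are finite. Given a nonempty set $T$ of followers, number its members $1,\dots,m$ so that $w_1\ge\dots\ge w_m$, and let
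\[
A_T=1-\prod_{i=1}^mp_i,\qquad
B_T=\sum_{i=1}^{m-1}w_i(1-p_i)\Bigl(\prod_{j=1}^{i-1}p_j\Bigr)\Bigl(1-\prod_{j=i+1}^mp_j\Bigr).
\]
Equivalently, mark each $i\in T$ independently with probability $1-p_i$. Then $A_T$ is the probability that some box is marked, and $B_T$ is the expectation of the largest marked weight, counted as zero unless at least two boxes are marked. The index is
\[
\kappa=\frac{B_M}{A_M\sum_{\ell\in L}w_\ell}\in[0,\infty],
\]
with $\kappa=0$ if there are no followers.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:nondeg} and Assumption \ref{as:overlap} hold.
\begin{enumerate}
\item[(a)] $V(\oF)=P$, and the vertices of $P$ are exactly the points $v^{\pi,k}$. Under $\oF$, all reservation values equal $\lz$. Pandora's payoff also equals $\lz$, which is its minimum over feasible profiles.
\item[(b)] The following statements are equivalent: (i) $V^*=P$; (ii) $V^*=V(F)$ for some feasible $F$; (iii) $V^*$ is convex.
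\item[(c)] These statements hold if $\kappa\le1$. If the leader is unique, they hold if and only if $\kappa\le1$.
\end{enumerate}
\end{theorem}

The condition $\kappa\le1$ holds if there is at most one follower, because then $\kappa=0$. Since $B_M\le A_M\max_{i\in M}w_i$, it also holds if no follower's weight exceeds the total weight of the leaders. This shows which feature of the binary model drives the original result.

\begin{corollary}\label{cor:atom}
Suppose that \eqref{eq:nondeg} holds, that all rewards are at most $\overline x$, and that $\Pr(x_i=\overline x)(\overline x-\lz)\ge c_i$ for every follower $i$. Then $V^*=V(\oF)=P$.
\end{corollary}

Indeed, the hypothesis gives $\uz_i\ge\lz$ and $p_i\ge1-\Pr(x_i=\overline x)$ for each follower. Hence $Q_i(p_i+)=\overline x$, and $w_i\le w_\ell$ for every leader $\ell$. In the binary model the hypothesis is exactly Assumption \ref{as:overlap}, and
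\[
p_i=1-\frac{c_i}{\overline x-\lz},\qquad q_i=\frac{\lz-\lz_i}{\lz-\underline x}.
\]
We thus recover Theorem 1 of \citet{SS}. Its conclusion needs only a large enough atom at the top of each follower's prior.

To interpret $\kappa$, suppose that the leader $\ell$ is unique, and lower the reservation values of all followers from $\lz$ to $\lz-\delta$. A follower now needs to deliver good news less often. The probability of continuing past follower $i$ can therefore rise, at the rate $(1-p_i)w_i$. However, Pandora reaches the followers only if the leader's posterior mean is at most $\lz-\delta$, and the largest possible probability of this event falls at the rate $p_\ell w_\ell$. The index is the ratio of the resulting gain in $\sum_{i\in M}(1-p_i)v_i$ to the resulting loss. Part (c) says that if this one local change does not pay to first order, then no information structure takes Pandora outside $P$.

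The proof, in Appendix \ref{app:a}, has three steps. We first show that \eqref{eq:lower} always holds, and that \eqref{eq:upper} holds when the boxes in $S$ have reservation values of at least $\lz$. We then treat boxes with lower reservation values, which are opened only after all leaders. Their conditional contribution to \eqref{eq:upper} is at most $A_T+B_T\delta$, where $T$ is the set of such boxes in $S$ and $\delta$ is the shortfall of the best leader below $\lz$. The ratio $B_T/A_T$ turns out to be nondecreasing in $T$, which is why one inequality controls all sets $S$. The last step carries out the local change just described.

We now turn to three applications.

\subsection{Information Design}

Let a designer choose $F$ to maximize $r\cdot v$, with Pandora's ties broken in the designer's favor as in \citet{KG}. If $\kappa\le1$, then $\oF$ is optimal for every $r$. For larger $\kappa$, the index bounds the loss from using $\oF$.

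\begin{proposition}\label{prop:design}
Under Assumption \ref{as:overlap}, $\oF$ is optimal for every $r\le0$. If also $\kappa<\infty$, then for every $r\ge0$,
\[
\sup_{v\in V^*}r\cdot v\le\max\{1,\kappa\}\cdot\max_{v\in V(\oF)}r\cdot v.
\]
For every $K>1$, the ratio of the supremum to the maximum comes arbitrarily close to $K$ for suitable $r\ge0$ and suitable markets satisfying Assumption \ref{as:overlap} and $\kappa\le K$.
\end{proposition}

\subsection{Identification Problems}

An analyst who observes $v$ may want the set of priors and costs for which $v\in V^*$. Although $P$ is defined by exponentially many inequalities, the data indicate which of them matter.

\begin{proposition}\label{prop:test}
Suppose that Assumption \ref{as:overlap} holds, and label the boxes so that $v_1\ge\dots\ge v_n$. Then $v\in P$ if and only if, for $k=1,\dots,n$,
\[
\sum_{i\le k}(1-p_i)v_i\le1-\prod_{i\le k}p_i
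\qquad\text{and}\qquad
\sum_{i\ge k}(1-q_i)v_i\ge\prod_{i<k}q_i.
\]
\end{proposition}

These $2n$ inequalities describe the identified set within any family of primitives that satisfies \eqref{eq:nondeg}, Assumption \ref{as:overlap} and $\kappa\le1$. Proposition 3 of \citet{SS} gives such a description for identical binary boxes.

\subsection{Comparative Statics}

The next result shows how cost differences interact with the size of the market.

\begin{proposition}\label{prop:size}
Let all boxes have the same prior, with a continuous and strictly increasing quantile function.
\begin{enumerate}
\item[(a)] Fix $n$ and a common cost $c$ for which \eqref{eq:nondeg} holds. Then $V^*=P$ for all cost vectors close enough to $(c,\dots,c)$.
\item[(b)] Let box 1 have cost $c_1$ and all other boxes have cost $c>c_1$, and suppose that \eqref{eq:nondeg} and Assumption \ref{as:overlap} hold. Then there is a finite $n^*\ge2$ such that $V^*=P$ for $n\le n^*$ and $V^*$ is not convex for $n>n^*$.
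\end{enumerate}
\end{proposition}

In a market of given size, the polytope thus survives small asymmetries. Yet any cost advantage of a single box, however small, destroys convexity once the market is large enough.

For the example in the Introduction, let rewards be uniform on $[0,1]$, with $c_1=0.1$ and $c=0.135$. Then $\lz=0.4$, and $p_i$ and $q_i$ are the numbers $0.4\pm\sqrt{0.36-2c_i}$. The leader has $p_1=0.8$ and the followers have $p_i=0.7$, so
\[
\kappa=\frac43\left(1-\frac{0.3\,(n-1)\,0.7^{\,n-2}}{1-0.7^{\,n-1}}\right).
\]
This is about $0.974$ at $n=8$ and about $1.054$ at $n=9$. Hence $n^*=8$.

%======================================================================
\section{Extensions}\label{sec:ext}

We first remove Assumption \ref{as:overlap}, and then add Pandora's final choice to the outcome.

\subsection{Markets without Overlap}

We need to repeat the constructions of Section \ref{sec:main} at levels below $\lz$. If $z\le\lz_i$ and $\Pr(x_i<z)>0$, let $p_i(z)$ be the unique $u\in(0,1)$ with
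\[
\int_0^u\bigl(z-Q_i(s)\bigr)\,ds=0,
\]
and let $G_i^z$ be generated by reporting whether $\xi_i\le p_i(z)$. At $z=\lz_i$, this agrees with the earlier definition.

Call a level $\zeta$ \emph{admissible for a follower} $i$ if $\lz_i<\zeta\le\uz_i$, and \emph{admissible for a leader} $i$ if $\zeta\le\lz$ and $\Pr(x_i<\zeta)>0$. Call it \emph{admissible} if it is admissible for every box. For admissible $\zeta$, define $\kappa(\zeta)$ by replacing $\lz$ with $\zeta$ and $p_i$ with $p_i(\zeta)$ in the formulas for $w_i$, $A_T$, $B_T$ and $\kappa$. The sets $L$ and $M$ do not change.

\begin{theorem}\label{thm:nooverlap}
Suppose that \eqref{eq:nondeg} holds and Assumption \ref{as:overlap} fails. Then $V^*=V(F)$ for some feasible $F$ if and only if the leader $\ell$ is unique, all followers have the same full-information reservation value $\uz_i=\zeta$, and $\kappa(\zeta)\le1$. In that case $V^*=V(G^\zeta)$ is the polytope of all $v\ge0$ such that $v_\ell=1$ and
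\begin{equation}\label{eq:dominant}
\sum_{i\in S}\bigl(1-p_i(\zeta)\bigr)v_i\le p_\ell(\zeta)\Bigl(1-\prod_{i\in S}p_i(\zeta)\Bigr)\qquad\text{for all }S\subseteq M,
\end{equation}
and $G^\zeta$ gives Pandora her minimum payoff $\lz$.
\end{theorem}

The common value $\zeta$ is below $\lz$ because Assumption \ref{as:overlap} fails, and it is admissible by \eqref{eq:nondeg}. In the binary model, all weights at this level equal $1/(\overline x-\zeta)$, so $\kappa(\zeta)\le1$. The two theorems therefore settle the question for that model: one structure generates all feasible search behaviors if and only if either Assumption \ref{as:overlap} holds, or the leader is unique and $c_i/\lambda_i$ is the same for all followers.

\subsection{Search and Choice Behaviors}

Let $d_i$ be the probability that Pandora takes box $i$. A pair $(v,d)$ is \emph{feasible} if an optimal strategy under some feasible profile generates it. For priors on a bounded interval, Theorem 2 of \citet{SS} shows that one profile generates all feasible pairs if every box is a leader. In contrast to the result for search behaviors, this statement does not survive any difference in net means when the ranges overlap.

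\begin{proposition}\label{prop:choice}
If Assumption \ref{as:overlap} holds and there is a follower, then no single feasible profile generates all feasible pairs $(v,d)$.
\end{proposition}

%======================================================================
\section{Conclusion}\label{sec:conc}

We have studied when one information structure accounts for all feasible search behavior under general priors. With overlapping ranges of reservation values, this property is equivalent to convexity of the feasible set, and with a unique leader it is equivalent to $\kappa\le1$. Without overlap, it holds only in the markets identified in Theorem \ref{thm:nooverlap}.

Two questions remain open. With overlap and several leaders, we have shown only that $\kappa\le1$ is sufficient. In addition, where the feasible set is not convex, we have not described it exactly.

%======================================================================
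\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:a}

Given a profile $F$, write $y_i=F_i^{-1}(u_i)$ with independent uniform variables $u_i$. Given a strategy, let $O_i$ be the event that box $i$ is opened. This event is determined by $(u_j)_{j\ne i}$ and Pandora's own randomization, so it is independent of $u_i$, also conditionally on any of the other $u_j$.

We repeatedly use the telescoping identity
\begin{equation}\label{eq:tel}
\sum_{i\le k}(1-s_i)\prod_{j<i}s_j=1-\prod_{i\le k}s_i
\end{equation}
and the following consequence of summation by parts. If $\rho_1\ge\dots\ge\rho_m\ge0$, then
\begin{equation}\label{eq:abel}
\sum_{i\le k}a_i\le\sum_{i\le k}b_i\ \text{ for all }k\le m
\quad\Longrightarrow\quad
\sum_{i\le m}\rho_ia_i\le\sum_{i\le m}\rho_ib_i.
\end{equation}
If $\rho_1>\dots>\rho_m>0$, the conclusion is strict unless $a=b$.

\subsection{Preliminary Results}

The first lemma is known. We include a proof because we need both directions, with arbitrary tie-breaking.

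\begin{lemma}\label{lem:rule}
A strategy is optimal if and only if it almost surely obeys the Selection Rule and the Stopping Rule. Under an optimal strategy, almost surely, at most one opened box has $y_i>z_i$, and
\begin{equation}\label{eq:order}
z_k<z_i\quad\Longrightarrow\quad O_k\subseteq O_i\cap\{y_i\le z_k\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega_i=\min\{y_i,z_i\}$, and let $I_i$ indicate that box $i$ is taken. As in \citet{KWW}, Pandora's payoff is
\[
\sum_i\mE\bigl[I_iy_i-\mathbf 1_{O_i}(y_i-z_i)^+\bigr]\le\mE\sum_iI_i\omega_i\le\mE\max_i\omega_i.
\]
Equality holds throughout if and only if, almost surely, ($\alpha$) every opened box with $y_i>z_i$ is taken, and ($\beta$) the box taken maximizes $\omega_i$.

A strategy that obeys the rules satisfies ($\alpha$): after observing $y_i>z_i$ it opens no further box, and all earlier values are at most $z_i$. It also satisfies ($\beta$). If $i$ is taken and $k$ is opened last, then each unopened $j$ has $z_j\le\omega_i$, and each opened $j$ has $\omega_j\le\min\{y_i,z_k\}\le\omega_i$. Such a strategy is therefore optimal, and every optimal strategy satisfies ($\alpha$) and ($\beta$).

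Conversely, take an optimal strategy. An unopened box has $y_j>z_j$ with positive probability, independently of the past. By ($\alpha$), a box that is opened and not taken has $\omega_j=y_j$. Suppose that, with positive probability, $i$ is opened while some $j$ is either unopened with $z_j>z_i$ or opened with $y_j>z_i$. Then with positive probability we also have $y_i>z_i$ and, in the first case, $y_j>z_j$. On this event $i$ is taken although $\omega_j>z_i=\omega_i$, contrary to ($\beta$). Similarly, suppose that, with positive probability, $i$ is taken while some $j$ is unopened with $z_j>y_i$ or opened with $y_j>y_i$. Then with positive probability $i$ is taken although $\omega_j>y_i\ge\omega_i$, again contrary to ($\beta$).

The last two claims follow from ($\alpha$) and the Selection Rule.
\end{proof}

Next we verify the properties of the signals $G_i^z$.

\begin{lemma}\label{lem:signals}
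\begin{enumerate}
\item[(a)] If $z\le\lz_i$ and $\Pr(x_i<z)>0$, then $p_i(z)\in(0,1)$ is well defined and $Q_i(p_i(z))>z$. The distribution $G_i^z$ puts mass $p_i(z)$ on $z$ and the remaining mass above $z$.
\item[(b)] If $z\in[\lz_i,\uz_i]$, then $0<p_i(z)<1$, $Q_i(p_i(z)+)\ge z$, and $\phi_i(\cdot,z)=c_i$ at both $q_i(z)$ and $p_i(z)$. Moreover, $q_i(z)=0$ if and only if $z=\lz_i$. The distribution $G_i^z$ has reservation value $z$, with $G_i^z(z-)=q_i(z)$ and $G_i^z(z)=p_i(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The concave function $u\mapsto\int_0^u(z-Q_i)$ vanishes at $0$, is positive just to the right of $0$, and equals $z-\mu_i<0$ at $1$. It thus has a unique zero in $(0,1)$, and its left derivative there, $z-Q_i(p_i(z))$, is negative. The ranks below this zero have mean reward $z$, and the remaining ranks have a higher mean.

(b) The continuous concave function $\phi_i(\cdot,z)$ has maximum $\mE(x_i-z)^+\ge c_i$. It equals $0$ at $u=1$ and $\mu_i-z\le c_i$ at $u=0$, with equality exactly when $z=\lz_i$. This gives the claims on the endpoints, except that $p_i(\lz_i)>0$ follows from (a) and the identity $\phi_i(u,\lz_i)-c_i=\int_0^u(\lz_i-Q_i)$. The right derivative at $p_i(z)$ is nonpositive, so $Q_i(p_i(z)+)\ge z$.

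The top signal has posterior mean $z+c_i/(1-p_i(z))$. When they have positive probability, the middle signal has mean $z$ and the bottom signal has mean $z-(z-\lz_i)/q_i(z)<z$. The claims on $G_i^z$ follow.
\end{proof}

The following lemma contains the restrictions that we draw from feasibility.

\begin{lemma}\label{lem:onebox}
Let $\zeta$ be admissible for box $i$, and evaluate $p_i$, $w_i$ and, where it is defined, $q_i$ at $\zeta$. Let $F_i$ be feasible with reservation value $z_i$.
\begin{enumerate}
\item[(a)] If $z_i\ge\zeta\ge\lz_i$, then $F_i(\zeta-)\ge q_i$ and $F_i(z_i)\le p_i$.
\item[(b)] If $i$ is a follower, $w_i<\infty$, $\delta\ge0$ and $z_i\ge\zeta-\delta$, then
\[
1-F_i(z_i)\ge\frac{1-p_i}{1+w_i\delta}.
\]
\item[(c)] If $i$ is a leader, then $F_i(\zeta)+w_i\,\mE(\zeta-y_i)^+\le p_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $u=F_i(\zeta-)$, inequality \eqref{eq:mpc} gives $\phi_i(u,\zeta)\ge\mE(y_i-\zeta)^+\ge c_i$. For $u=F_i(z_i)$, it gives $\phi_i(u,\zeta)\ge\phi_i(u,z_i)\ge\mE(y_i-z_i)^+=c_i$. Both numbers therefore lie in $[q_i,p_i]$.

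(b) Let $b=1-F_i(z_i)$. The concave function $\phi_i(\cdot,\zeta)$ has value $c_i$ and right derivative $-1/w_i$ at $p_i$. Hence
\[
c_i\le\phi_i(1-b,z_i)\le\phi_i(1-b,\zeta)+b\delta\le c_i-\frac{1-b-p_i}{w_i}+b\delta,
\]
which rearranges to the claim.

(c) Let $u=F_i(\zeta)$. By \eqref{eq:mpc},
\[
\mE(\zeta-y_i)^+=\int_0^u(\zeta-F_i^{-1})\le\int_0^u(\zeta-Q_i)\le\frac{p_i-u}{w_i}.
\]
The last step holds because the integral is concave in $u$ and has value $0$ and left derivative $-1/w_i$ at $p_i$.
\end{proof}

The last preliminary result links the boxes to one another.

\begin{lemma}\label{lem:stop}
Fix a feasible profile, an optimal strategy and a possibly empty set $H\subseteq N$. For almost every value of $u_H=(u_i)_{i\in H}$, the inequality
\[
\sum_{i\in S}\beta_i\Pr(O_i\mid u_H)\le1-\prod_{i\in S}(1-\beta_i)
\]
holds for all $S\subseteq N\setminus H$ and all numbers $\beta_i\in[0,1-F_i(z_i)]$.
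\end{lemma}

\begin{proof}
If $u_i>1-\beta_i$, then $y_i>z_i$. By Lemma \ref{lem:rule}, the events $O_i\cap\{u_i>1-\beta_i\}$, $i\in S$, are disjoint outside a null set that does not depend on $\beta$. Their conditional probabilities are $\beta_i\Pr(O_i\mid u_H)$. Their union is contained in the event that $u_i>1-\beta_i$ for some $i\in S$, whose conditional probability is the right-hand side.
\end{proof}

\subsection{The Polytope}

Under Assumption \ref{as:overlap}, the level $\lz$ is admissible, so the preceding lemmas apply to it.

\begin{lemma}\label{lem:easy}
Suppose that Assumption \ref{as:overlap} holds, $F$ is feasible and $v\in V(F)$. Then \eqref{eq:lower} holds for every $S$, and \eqref{eq:upper} holds for every $S$ whose members all have $z_i\ge\lz$.
\end{lemma}

\begin{proof}
The second claim follows from Lemma \ref{lem:onebox}(a) and Lemma \ref{lem:stop}, with $H=\emptyset$ and $\beta_i=1-p_i$.

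For the first, we show that almost surely some opened box has $u_i\ge q_i$. Fix a leader $\ell$. If it is opened, we are done because $q_\ell=0$. If it is not, the box $i$ that Pandora takes satisfies $z_i\ge z_\ell\ge\lz$ and $y_i\ge z_\ell\ge\lz$ by the two rules. Then $u_i\ge F_i(\lz-)\ge q_i$ by Lemma \ref{lem:onebox}(a).

Consequently, on the event that $u_i<q_i$ for all $i\notin S$, some opened box in $S$ has $u_i\ge q_i$. Therefore
\[
\prod_{i\notin S}q_i\le\sum_{i\in S}\Pr\bigl(O_i\cap\{u_i\ge q_i\}\bigr)=\sum_{i\in S}(1-q_i)v_i.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
All reservation values under $\oF$ equal $\lz$, so $V(\oF)\subseteq P$ by Lemma \ref{lem:easy}. Let Pandora search in the order $\pi$. For $i\le k$, she opens $\pi(i)$ if all earlier values are at most $\lz$. For $i>k$, she opens it if all earlier values are strictly below $\lz$. Otherwise she stops and takes a best box. This strategy obeys Pandora's rule and generates $v^{\pi,k}$. Hence $V(\oF)$ contains the convex hull of these points.

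To show that this hull contains $P$, it suffices to show that every linear function $r\cdot v$ is maximized over $P$ at some $v^{\pi,k}$. Label the boxes so that $r_i\ge0$ exactly for $i\le k$, the ratio $r_i/(1-p_i)$ is nonincreasing over $i\le k$, and the ratio $|r_i|/(1-q_i)$ is nondecreasing over $i>k$. Let $\hat v=v^{\mathrm{id},k}$. By \eqref{eq:tel} and $\prod_{i\in N}q_i=0$, the point $\hat v$ satisfies \eqref{eq:upper} with equality for $S=\{1,\dots,j\}$, $j\le k$, and \eqref{eq:lower} with equality for $S=\{j,\dots,n\}$, $j>k$. For $v\in P$, apply \eqref{eq:abel} to the terms $(1-p_i)v_i$ in the order $1,\dots,k$, and to the terms $-(1-q_i)v_i$ in the order $n,\dots,k+1$. This gives
\[
\sum_{i\le k}r_iv_i\le\sum_{i\le k}r_i\hat v_i
\qquad\text{and}\qquad
\sum_{i>k}r_iv_i\le\sum_{i>k}r_i\hat v_i.
\]
Thus $P=V(\oF)$ is the convex hull of the points $v^{\pi,k}$. If the ratios are positive and strictly ordered, then $\hat v$ is the unique maximizer, so each $v^{\pi,k}$ is a vertex.

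Finally, opening a leader and taking it yields $\lz$ under every feasible profile. Under $\oF$ this strategy is optimal, since a leader's posterior mean is never below $\lz$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Part (a) shows that (i) implies (ii), and (ii) implies (iii) because $V(F)$ is convex. Suppose that (i) fails. Since $P\subseteq V^*$, Lemma \ref{lem:easy} shows that some $v\in V^*$ violates \eqref{eq:upper} for some set $S$.

Let $\pi$ list first the followers in $S$, then the leaders in $S$, and then the other boxes. Put $\hat v=v^{\pi,n}$ and fix a leader $\ell$. The point $\hat v$ satisfies \eqref{eq:upper} for $S$ with equality. Since every $p_j$ lies in $(0,1)$, it also has $\hat v_i>\hat v_\ell$ for every follower $i\in S$. For small $\varepsilon>0$, the point $v'=(1-\varepsilon)\hat v+\varepsilon v$ therefore violates \eqref{eq:upper} for $S$, and has $v'_i>v'_\ell$ for every follower $i\in S$.

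Suppose that $v'\in V(F)$ for a feasible $F$. By \eqref{eq:order}, every follower $i\in S$ has $z_i\ge z_\ell\ge\lz$. Leaders always have reservation values of at least $\lz$. Lemma \ref{lem:easy} then says that $v'$ satisfies \eqref{eq:upper} for $S$, a contradiction. Hence $v'\notin V^*$, and (iii) fails.
\end{proof}

\subsection{The Index}

In the next three lemmas, $\zeta$ is any admissible level, and $p_i$, $w_i$, $A_T$, $B_T$ and $\kappa$ are evaluated at $\zeta$. Assumption \ref{as:overlap} is not imposed. We write $\alpha_i=1-p_i$ and $W=\sum_{\ell\in L}w_\ell$.

\begin{lemma}\label{lem:tangent}
Suppose that all weights are finite. Let $T=\{1,\dots,m\}$ be a nonempty set of followers with $w_1\ge\dots\ge w_m$.
\begin{enumerate}
\item[(a)] For every $\delta\ge0$,
\[
\Psi_T(\delta):=\sum_{i=1}^m\alpha_i\prod_{j<i}\Bigl(1-\frac{\alpha_j}{1+w_j\delta}\Bigr)\le A_T+B_T\delta.
\]
\item[(b)] $B_T\le w_1A_T^2$, and $B_T/A_T\le B_{T'}/A_{T'}$ whenever $T\subseteq T'\subseteq M$.
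\end{enumerate}
\end{lemma}

\begin{proof}
We begin with (b). In the marking experiment of Section \ref{sec:main}, let $C_T$ be the expected largest marked weight, counted as zero if no box is marked. Then
\[
C_T=\sum_{i=1}^mw_i\alpha_i\prod_{j<i}p_j\le w_1A_T.
\]
Since $1-\prod_{j>i}p_j\le A_T$, we have $B_T\le A_TC_T\le w_1A_T^2$. Now add a follower $k\notin T$, with any weight, and condition on whether it is marked. This gives $A_{T\cup\{k\}}=p_kA_T+\alpha_k$ and
\[
B_{T\cup\{k\}}\ge p_kB_T+\alpha_kC_T\ge\frac{B_T}{A_T}\,(p_kA_T+\alpha_k).
\]
Adding followers one at a time proves (b).

We prove (a) by induction on $m$. For $m=1$, both sides equal $\alpha_1$. For $m>1$, let $A$ and $B$ be the coefficients of $T\setminus\{1\}$. The definitions give
\[
A_T=\alpha_1+p_1A,\qquad B_T=p_1B+\alpha_1w_1A.
\]
By (b), $B\le w_2A^2\le w_1A$. Hence
\[
\frac{A+B\delta}{1+w_1\delta}-\bigl(A+(B-w_1A)\delta\bigr)=\frac{w_1(w_1A-B)\delta^2}{1+w_1\delta}\ge0.
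\]
Using the induction hypothesis and then this inequality, we obtain
\begin{align*}
\Psi_T(\delta)&\le\alpha_1+\Bigl(1-\frac{\alpha_1}{1+w_1\delta}\Bigr)(A+B\delta)\\
&\le\alpha_1+A+B\delta-\alpha_1\bigl(A+(B-w_1A)\delta\bigr)=A_T+B_T\delta.\qedhere
\end{align*}
\end{proof}

We can now bound the search among boxes with low reservation values. This is the central step of the proof.

\begin{lemma}\label{lem:low}
Suppose that $\kappa<\infty$. Let $F$ be feasible, let $v\in V(F)$, and put $H=\{i:z_i\ge\lz\}$. If $T\subseteq N\setminus H$ is nonempty and $z_k\le\zeta$ for all $k\in T$, then
\[
\sum_{k\in T}\alpha_kv_k\le\max\{1,\kappa\}\,A_T\prod_{i\in H}p_i.
\]
\end{lemma}

\begin{proof}
All leaders belong to $H$, so $T$ consists of followers. Define
\[
\mathcal E=\{y_i\le\zeta\text{ for all }i\in H\},\qquad
\delta=\zeta-\max_{\ell\in L}y_\ell,\qquad
\tilde v_k=\Pr(O_k\mid u_H).
\]
These are all determined by $u_H$, and $\delta\ge0$ on $\mathcal E$. By \eqref{eq:order}, a box $k\in T$ has $\tilde v_k=0$ unless $\mathcal E$ occurs and $z_k\ge\zeta-\delta$.

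We first claim that, almost surely on $\mathcal E$,
\begin{equation}\label{eq:cond}
\sum_{k\in T}\alpha_k\tilde v_k\le A_T(1+\kappa W\delta).
\end{equation}
This is immediate if $T$ is a singleton. Otherwise there are at least two followers, so $\kappa<\infty$ implies that all weights are finite. Put $\beta_k=\alpha_k/(1+w_k\delta)$. By Lemma \ref{lem:onebox}(b), $\beta_k\le1-F_k(z_k)$ whenever $\tilde v_k>0$. For $S\subseteq T$, apply Lemma \ref{lem:stop} to the members of $S$ with $\tilde v_k>0$. Including the other members only raises the right-hand side, so
\[
\sum_{k\in S}\beta_k\tilde v_k\le1-\prod_{k\in S}(1-\beta_k).
\]
Order $T$ by decreasing weight, and use \eqref{eq:tel} and \eqref{eq:abel} with $\rho_k=1+w_k\delta$. Since $\rho_k\beta_k=\alpha_k$, we get $\sum_{k\in T}\alpha_k\tilde v_k\le\Psi_T(\delta)$. Lemma \ref{lem:tangent} gives $\Psi_T(\delta)\le A_T+B_T\delta$ and $B_T\le\kappa WA_T$, which proves \eqref{eq:cond}.

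If $\Pr(\mathcal E)=0$, the lemma is trivial. Otherwise let $\bar\delta=\mE[\delta\mid\mathcal E]$. Taking expectations in \eqref{eq:cond},
\begin{equation}\label{eq:uncond}
\sum_{k\in T}\alpha_kv_k\le\max\{1,\kappa\}\,A_T\,(1+W\bar\delta)\prod_{i\in H}F_i(\zeta).
\end{equation}
For each leader $\ell$, we have $\delta\le\zeta-y_\ell$, and so $\bar\delta\le\mE[\zeta-y_\ell\mid y_\ell\le\zeta]$ by independence. Lemma \ref{lem:onebox}(c) then yields $F_\ell(\zeta)(1+w_\ell\bar\delta)\le p_\ell$. Consequently,
\[
(1+W\bar\delta)\prod_{\ell\in L}F_\ell(\zeta)\le\prod_{\ell\in L}(1+w_\ell\bar\delta)F_\ell(\zeta)\le\prod_{\ell\in L}p_\ell.
\]
For each follower $i\in H$, Lemma \ref{lem:onebox}(a) gives $F_i(\zeta)\le F_i(z_i)\le p_i$. Substituting these bounds into \eqref{eq:uncond} proves the lemma.
\end{proof}

The converse comes from lowering the level slightly.

\begin{lemma}\label{lem:perturb}
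If the leader $\ell$ is unique and $\kappa>1$, then some $v\in V^*$ has $v_\ell=1$ and $\sum_{k\in M}\alpha_kv_k>p_\ell A_M$.
\end{lemma}

\begin{proof}
Number the followers $1,\dots,m$ by decreasing weight. We have $m\ge2$ because $\kappa>0$. For small $\delta>0$, the level $\zeta-\delta$ is admissible. Write $p_i^\delta=p_i(\zeta-\delta)$. Under $G^{\zeta-\delta}$, every follower has reservation value $\zeta-\delta$, and the leader has a higher one. It is optimal to open the leader and then the followers in order, as long as all observed values are at most $\zeta-\delta$. The resulting behavior has $v_\ell=1$ and
\[
\sum_{k\in M}\alpha_kv_k=f(\delta):=p_\ell^\delta\sum_{k=1}^m\alpha_k\prod_{j=1}^{k-1}p_j^\delta.
\]
By \eqref{eq:tel}, $f(0)=p_\ell A_M$. It suffices to show that the right derivative of $f$ at $0$ is positive.

For a follower $j$, we have $\phi_j(u,\zeta-\delta)=\phi_j(u,\zeta)+(1-u)\delta$, and $\phi_j(u,\zeta)<c_j$ for $u>p_j$. Hence $p_j^\delta\downarrow p_j$ as $\delta\downarrow0$. For the leader, $\int_0^u(\zeta-Q_\ell)$ is positive exactly on $(0,p_\ell)$, so $p_\ell^\delta\uparrow p_\ell$. Subtracting the defining equations at the two levels gives
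\[
\int_{p_j}^{p_j^\delta}(Q_j-\zeta)=(1-p_j^\delta)\,\delta,\qquad
\int_{p_\ell^\delta}^{p_\ell}(Q_\ell-\zeta)=p_\ell^\delta\,\delta.
\]
Since $Q_\ell$ is left-continuous, it follows that
\[
\frac{p_j^\delta-p_j}{\delta}\to\alpha_jw_j,\qquad
\frac{p_\ell-p_\ell^\delta}{\delta}\to p_\ell w_\ell<\infty.
\]
If all weights are finite, the product rule and \eqref{eq:tel} give
\[
f'(0+)=p_\ell(B_M-w_\ell A_M)=p_\ell w_\ell A_M(\kappa-1)>0.
\]
If $w_1=\infty$, then $f(\delta)\ge p_\ell^\delta\bigl(A_M+\alpha_2(p_1^\delta-p_1)\bigr)$, so $f'(0+)=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Take $\zeta=\lz$. Suppose that $\kappa\le1$, and let $v\in V(F)$ and $S\subseteq N$. Put $H=\{i:z_i\ge\lz\}$ and $T=S\setminus H$, with $A_\emptyset=0$. Lemma \ref{lem:easy} applied to $S\cap H$ and Lemma \ref{lem:low} applied to $T$ give
\[
\sum_{i\in S}\alpha_iv_i\le1-\prod_{i\in S\cap H}p_i+A_T\prod_{i\in S\cap H}p_i=1-\prod_{i\in S}p_i.
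\]
Thus \eqref{eq:upper} holds, and \eqref{eq:lower} holds by Lemma \ref{lem:easy}. Hence $V^*\subseteq P$, and part (a) gives equality.

If the leader $\ell$ is unique and $\kappa>1$, the behavior in Lemma \ref{lem:perturb} satisfies
\[
\sum_{i\in N}\alpha_iv_i>\alpha_\ell+p_\ell A_M=1-\prod_{i\in N}p_i.
\]
It is feasible and lies outside $P$.
\end{proof}

%======================================================================
\section{Proofs of Propositions \ref{prop:design}, \ref{prop:test} and \ref{prop:size}}\label{app:b}

\begin{proof}[Proof of Proposition \ref{prop:design}]
Let $v\in V^*$. For $r\le0$, the bound on $r\cdot v$ in the proof of Theorem \ref{thm:main}(a) uses only \eqref{eq:lower}, which $v$ satisfies. For $r\ge0$, it uses only \eqref{eq:upper}. Keeping the factor $\max\{1,\kappa\}$ from Lemma \ref{lem:low} in the proof of Theorem \ref{thm:main}(c) shows that $v/\max\{1,\kappa\}$ satisfies \eqref{eq:upper}. This proves the first two claims.

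For sharpness, fix $D>0$ and $\varepsilon\in(0,K)$. Let box 1 have rewards in $\{-D,K\}$, mean $\varepsilon$ and cost $\varepsilon$. Let each other box have cost $1/4$ and equally likely rewards $1$ and $-2D-1$. Then $\lz=\lz_1=0$, and $[\lz_i,\uz_i]=[-D-1/4,\,1/2]$ for $i>1$, so \eqref{eq:nondeg} and Assumption \ref{as:overlap} hold. We have $w_1=1/K$, while $p_i=3/4$ and $w_i=1$ for $i>1$. Hence $\kappa\le K$.

Take $r_1=0$ and $r_i=1/4$ for $i>1$. By \eqref{eq:upper}, $r\cdot v\le1$ on $P$. Now reveal box 1 fully and use $G_i^{-D}$ for the other boxes. Pandora can continue past box 1 with probability $(K-\varepsilon)/(K+D)$, and past each later box with probability $1-1/(4+4D)$. As $n\to\infty$, the resulting value of $r\cdot v$ tends to
\[
\frac{(K-\varepsilon)(1+D)}{K+D},
\]
which approaches $K$ as $\varepsilon\to0$ and $D\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:test}]
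For $s=p$ or $s=q$, let $h_s(U)=\sum_{i\in U}(1-s_i)v_i+\prod_{i\in U}s_i$. The inequalities \eqref{eq:upper} say that $\max_Uh_p(U)\le1$, and the inequalities \eqref{eq:lower} say that $\max_Uh_q(U)\le\sum_{i\in N}(1-q_i)v_i$.

Let $U$ be a maximizer of $h_s$ with the largest cardinality. Removing $i\in U$ cannot raise $h_s$, and adding $j\notin U$ strictly lowers it. Hence
\[
v_i\ge\prod_{k\in U\setminus\{i\}}s_k\ge\prod_{k\in U}s_k>v_j.
\]
So $U$ is a possibly empty initial segment of $1,\dots,n$. The inequalities for initial segments are those in the statement, together with two that hold trivially.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:size}]
Let $Q$ be the common quantile function.

(a) At equal costs, $\uz_i>\lz$ for all $i$. Thus Assumption \ref{as:overlap} and \eqref{eq:nondeg} hold for nearby costs. At equal costs we also have $\partial_u\phi_i(p_i,\lz)=\lz-Q(p_i)<0$. By the implicit function theorem and concavity, each $p_i$, and hence each $w_i=1/(Q(p_i)-\lz)$, is continuous in the costs there. Lemma \ref{lem:tangent}(b) gives
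\[
\kappa\le\Bigl(1-\prod_{i\in N}p_i\Bigr)\frac{\max_iw_i}{\min_iw_i}.
\]
The right-hand side is below one at equal costs, and therefore nearby. Theorem \ref{thm:main} applies.

(b) Box 1 is the only leader. The followers share values $p$ and $w$ that do not depend on $n$. Since $c>c_1$, we have $p<p_1$, and so $w>w_1$. We have $\kappa=0$ for $n=2$, and
\[
\kappa=\frac w{w_1}\left(1-\frac{(n-1)(1-p)p^{n-2}}{1-p^{n-1}}\right)\qquad\text{for }n\ge3.
\]
If $w=\infty$, take $n^*=2$. Otherwise $\kappa$ is nondecreasing in $n$ by Lemma \ref{lem:tangent}(b), and tends to $w/w_1>1$. In both cases Theorem \ref{thm:main} gives the claim.
\end{proof}

%======================================================================
\section{Proofs of Theorem \ref{thm:nooverlap} and Proposition \ref{prop:choice}}\label{app:c}

Both proofs use the following observation. Under no information, it is optimal to open a leader $\ell$ and nothing else. If $V(F)=V^*$, this behavior is also optimal under $F$, and Pandora's rule gives
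\begin{equation}\label{eq:universal}
z_\ell\ge\max_{i\ne\ell}z_i\qquad\text{and}\qquad y_\ell\ge\max_{i\ne\ell}z_i\quad\text{almost surely}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:nooverlap}]
\emph{Sufficiency.} Suppose that the three conditions hold, and let $P'$ be the polytope in the statement. Under any feasible profile, each follower has $z_i\le\zeta<\lz\le z_\ell$. Thus $v_\ell=1$, and Lemma \ref{lem:low} with $H=\{\ell\}$ gives \eqref{eq:dominant}. Hence $V^*\subseteq P'$.

Given $r\in\mR^n$, list the followers with $r_i\ge0$ in decreasing order of $r_i/(1-p_i(\zeta))$. Under $G^\zeta$, let Pandora open the leader and go through this list as long as all observed values are at most $\zeta$, opening no other box. This strategy is optimal because $y_\ell\ge\zeta$ and all followers have reservation value $\zeta$. It satisfies \eqref{eq:dominant} with equality for every initial segment of the list. By \eqref{eq:abel} and $v\ge0$, it maximizes $r\cdot v$ over $P'$. There are finitely many lists, so $P'$ is the convex hull of the resulting behaviors, and $P'\subseteq V(G^\zeta)$. The empty list shows that Pandora's payoff is $\lz$, which she can secure under any profile.

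\emph{Necessity.} Suppose that $V(F)=V^*$. Fix a leader $\ell$ and let $\zeta=\max_{i\ne\ell}z_i$. By \eqref{eq:nondeg}, each box is opened with positive probability in some behavior in $V^*=V(F)$. By \eqref{eq:universal} and \eqref{eq:order}, a box with $z_i<\zeta$ is never opened under $F$. Hence $z_i=\zeta$ for all $i\ne\ell$.

Since Assumption \ref{as:overlap} fails, some $i\ne\ell$ has $\uz_i<\lz$, so $\zeta<\lz$. Thus $\lz_i\le\zeta<\lz$ for all $i\ne\ell$, and the leader is unique. Moreover, \eqref{eq:order} gives
\begin{equation}\label{eq:cap}
v_i\le F_\ell(\zeta)\qquad\text{for all }v\in V^*\text{ and }i\ne\ell.
\end{equation}
In particular $F_\ell(\zeta)>0$, which implies $\Pr(x_\ell\le\zeta)>0$.

Suppose that some follower $j$ has $\uz_j>\zeta$, and choose $z$ with $\zeta<z<\min\{\uz_j,\lz\}$. This level is admissible for $\ell$ and for $j$. Use $G_\ell^z$ and $G_j^z$ for these two boxes, and give no information about the others. Box $j$ then has the second highest reservation value, so a behavior with $v_j=p_\ell(z)$ is feasible. On the other hand, $\mE(z-y_\ell)^+>0$ under $F_\ell$, so Lemma \ref{lem:onebox}(c) at the level $z$ gives $F_\ell(\zeta)\le F_\ell(z)<p_\ell(z)$. This contradicts \eqref{eq:cap}. Hence $\uz_i=\zeta$ for every follower, and $\zeta$ is admissible by \eqref{eq:nondeg}.

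Finally, under $F$ the followers are opened only if $y_\ell\le\zeta$. Lemma \ref{lem:stop} with $H=\{\ell\}$, together with parts (a) and (c) of Lemma \ref{lem:onebox}, shows that every $v\in V(F)=V^*$ satisfies
\[
\sum_{i\in M}\bigl(1-p_i(\zeta)\bigr)v_i\le F_\ell(\zeta)A_M\le p_\ell(\zeta)A_M,
\]
where $A_M$ is evaluated at $\zeta$. By Lemma \ref{lem:perturb}, this forces $\kappa(\zeta)\le1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:choice}]
Suppose that $F$ generates all feasible pairs, so that $V(F)=V^*\supseteq P$. Fix a leader $\ell$ and a follower $j$. Some point of $P$ has $v_j>v_\ell$, so $z_j\ge z_\ell\ge\lz$ by \eqref{eq:order}. By \eqref{eq:universal}, $y_\ell\ge\lz$ almost surely. Whether or not $\ell$ is opened, the Stopping Rule then implies that Pandora never takes a box with a posterior mean below $\lz$. By Lemma \ref{lem:onebox}(a), every pair generated by $F$ satisfies
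\[
d_j\le\bigl(1-F_j(\lz-)\bigr)v_j\le(1-q_j)v_j.
\]

Now take an admissible level $z$ slightly below $\lz$. Under $G^z$, it is optimal to open the leaders in decreasing order of reservation value as long as each shows $z$. If all of them do, it is optimal to open $j$ and stop, taking $j$ whenever $y_j\ge z$. This gives $v_j>0$ and $d_j=(1-q_j(z))v_j$. Since $q_j>0$ and $\phi_j(q_j,z)>\phi_j(q_j,\lz)=c_j$, we have $q_j(z)<q_j$. This feasible pair is therefore not generated by $F$, a contradiction.
\end{proof}

%======================================================================
\end{document}
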